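# Provably Efficient Learning in POMDPs from Unlinked Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observable Markov decision processes (POMDPs) in which an agent can obtain marginal distributions of the hidden contexts but never sees a hidden context together with an observation. We prove that this information makes every finite POMDP learnable with polynomially many episodes. No observability, rank or reachability condition is needed, and tables of the hidden context at two time points suffice. Earlier hindsight guarantees of this generality require hidden and observed data to be linked episode by episode. Our algorithm uses its own actions to write observations into the hidden process, and learns the remainder from ordinary episodes. We also determine how far apart the two time points must be. For horizon $H$ and lag at most $L$, the sample complexity is exponential in $H/L$, with bounds that match up to a logarithmic factor in the exponent. Finally, we show that without linkage the number of observations cannot be replaced by the logarithm of the size of a function class.

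## 1 Introduction

A decision maker often knows how a hidden variable is distributed without knowing its value in any particular case. A clinic may hold its own treatment records, for example, while a registry publishes only aggregate tables of the patients' true conditions. Gong and Zhang (2023) study this situation in contextual bandits. Their agent receives the law $F(a,y,w)$ of actions, rewards and observed contexts and, separately, the law $F(u)$ of the hidden context. The two marginals yield causal bounds, which reduce regret by removing arms. They point to POMDPs as an unresolved extension.

More is at stake in a POMDP. Without side information, learning takes exponentially many episodes in the horizon (Krishnamurthy et al., 2016). If each episode's hidden contexts are revealed alongside its observations, polynomially many suffice (Lee et al., 2023). That guarantee uses the link between the two records to estimate how observations are generated, and the link is exactly what separate marginals omit. We ask whether it is needed when the agent chooses the policies under which the marginals are measured.

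This paper makes three contributions. First, we show that the link is unnecessary: unlinked two-time tables of the hidden context allow the values of all history-dependent policies to be estimated with polynomially many episodes (Theorem 3.1). The tables may contain adversarial errors of inverse-polynomial size. Second, we characterize the effect of the lag between the two times (Theorems 3.1 and 3.2). Cross-sectional and consecutive-step reports leave the problem exponentially hard, even when the hidden dynamics are known. Third, we prove that the logarithmic dependence on a function class, which is available in contextual bandits and with linked data, is impossible here (Theorem 3.3).

Our results concern sample complexity. We do not optimize exponents or claim computational efficiency.

### 1.1 Related work

Li and Pearl (2022) bound causal effects given a confounder's marginal, and Gong and Zhang (2023) apply such bounds to bandits. Their data are fixed in advance, whereas ours respond to the agent's policy. Chen et al. (2026) study supervised learning with partly hidden correspondences, where fully unlinked samples reveal only the two marginals.

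The closest result on POMDPs is that of Lee et al. (2023). Cai et al. (2024) study computational aspects of linked access, and Guo et al. (2024) replace the revealed state with extra observations under a distinguishability condition. Without side information, Jin et al. (2020) and Liu et al. (2022) assume that observations are informative about the state. Mahajan et al. (2023) and Liu and Moitra (2025) learn hidden Markov models from conditional samples, which our agent does not have.

Several of our tools are established. Signalling through control actions goes back to Witsenhausen (1968). Our comparison lemma combines a stopped simulation argument (Kearns and Singh, 2002) with the localization of counterexamples used in automata learning (Rivest and Schapire, 1993). We also use minimum-distance selection (Yatracos, 1985) and barycentric spanners (Awerbuch and Kleinberg, 2008), which Golowich et al. (2022) applied to POMDPs. The lower bounds draw on Fourier arguments for statistical queries (Blum et al., 1994) and on parity constructions for hidden Markov models (Mossel and Roch, 2006).

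## 2 Preliminaries

*POMDPs.* The hidden contexts $\mathcal U$, observed contexts $\mathcal W$ and actions $\mathcal A$ are finite sets, with $|\mathcal A|\ge2$. An episode has $H$ steps. Write $S=|\mathcal U|$ and $N=H|\mathcal U||\mathcal W||\mathcal A|$. We use the standard episodic model, with all parameters unknown.

**Assumption 2.1** *The episode starts from $U_1\sim\mu$. At step $h$ the agent sees $W_h\sim O_h(\cdot|U_h)$ and chooses $A_h$. The reward $Y_h\in[0,1]$ has conditional mean $r_h(U_h,W_h,A_h)$, and $U_{h+1}\sim T_h(\cdot|U_h,A_h)$.*

A policy $\pi$ chooses $A_h$, possibly at random, from $W_1,A_1,\dots,W_h$. Rewards are inputs to a policy only if they appear in the observed contexts. The value of $\pi$ is $J(\pi)=\mathbb E^\pi\sum_hY_h$. For a sequence $\tau$ of observations and actions, $\pi(\tau)$ is the probability that $\pi$ takes those actions when shown those observations.

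*Unlinked reports.* Before each episode the agent fixes a policy and requests exactly one of two reports:

- a **visible report** $(W_h,A_h,Y_h)_{h\le H}$;
- a **hidden report** $(U_h,U_t)$, for chosen times $h\le t\le h+L$.

It learns nothing else about that episode. We call $L$ the lag. An *$\eta$-query* returns $\mathbb P^\pi(U_h=u,U_t=u')$ for such times, up to an arbitrary error of size at most $\eta\le1/2$. By Hoeffding's inequality, $O(\eta^{-2}\log(2/\delta))$ hidden reports answer a query with probability $1-\delta$.

*Nodes and plans.* A node is a pair $v=(h,u)$. We write $O_v,T_v$ for its kernels, $d^\pi(v)=\mathbb P^\pi(U_h=u)$, and $z\succ v$ if $z$ lies at a later step.

A *local policy* at step $h$ acts from step $h$ onward and ignores the earlier history. A *plan* is a local policy that also ignores $W_h$. Let $P^\sigma(z|v)$ be the probability of reaching $z$ from $v$ under a local policy $\sigma$. The policy $\rho\oplus\sigma$ follows the *roll-in* $\rho$ before step $h$ and then follows $\sigma$, with independent randomness. The probability that it visits both nodes is

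$$\mathbb P^{\rho\oplus\sigma}(v,z)=d^\rho(v)\,P^\sigma(z|v).$$

**Example.** Let $U_1$ be a fair bit, and suppose that either $W_1=U_1$ or $W_1=1-U_1$. The marginals of $U_1$ and $W_1$ do not separate these cases. If $U_2=U_1+A_1 \bmod 2$, however, the policy $A_1=W_1$ gives $U_2=0$ in the first case and $U_2=1$ in the second. The action has carried the observation into the hidden process.

In general, two difficulties arise. An action's effect may show only under well-chosen later actions, which depend on other unknown emissions. Some emissions also cannot be identified at all.

## 3 Learning via Unlinked Marginals

We first learn how policies move the hidden marginals. We then use this knowledge to choose a small collection of visible experiments that evaluates every policy.

### 3.1 Learning the hidden marginals

Fix a root $v_0=(h_0,u_0)$ and a roll-in $\rho_0$. In this subsection the nodes are $v_0$ and those at steps $h_0+1,\dots,\min\{h_0+L,H\}$. A node is *inner* unless it lies at the last step of this window.

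**Writing an observation.** Let $\sigma,\sigma'$ be plans at the step $h$ of $v$. Let $\pi_w$ use $\sigma$ if $W_h=w$ and $\sigma'$ otherwise. Then

$$\mathbb P^{\rho\oplus\pi_w}(v,z)-\mathbb P^{\rho\oplus\sigma'}(v,z)=s\,O_v(w),\qquad s=d^\rho(v)\big[P^\sigma(z|v)-P^{\sigma'}(z|v)\big].\tag{1}$$

This defines an *emission test* $\mathsf E(\rho,v,\sigma,\sigma',z)$ of *strength* $s$. A *transition test* $\mathsf T(\rho,v)$ has strength $s=d^\rho(v)$, and it reads $s\,T_v(\cdot|a)$ by playing $a$ at step $h$.

**Estimation error.** We maintain a model $\hat M$. Each inner node has one *record* for emission tests and one for transition tests, both initially $\eta$.

A test first obtains $\tilde s$ with $|\tilde s-s|\le2\eta$. It *fires* if $|\tilde s|$ exceeds twice its record, and is *silent* otherwise. On firing, it does the following for $q=O_v$, or for each $q=T_v(\cdot|a)$:

1. It obtains readings $y(i)$ within $2\eta$ of $s\,q(i)$.
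2. It replaces $\hat q$ by any distribution with $|y(i)-\tilde s\hat q(i)|\le4\eta$ for all $i$.

It then sets its record to $|\tilde s|$.

**Finding strong tests.** Planning in $\hat M$ suggests tests, but a suggested test may be weak in the true model. We therefore audit each suggestion, so that a wrong prediction exposes a strong test elsewhere. Put $\xi=18N\eta$. The procedure $\mathrm{Audit}(\rho,v,\sigma)$, with $\pi=\rho\oplus\sigma$, has three steps.

1. For each $x\succ v$, query $d^\pi(x)$ and let $c(x)$ be the answer plus $\eta$. Call $x$ *heavy* if $c(x)\ge4N\xi$.
2. Consider the run of $\sigma$ from $v$ in $\hat M$, stopped on arrival at the first later node that is not heavy. For heavy inner $x$, define the *replay plan* $\sigma_{x,w}$ as follows. It draws a fictitious history, including $\sigma$'s private randomness, from this run conditioned on arrival at $x$. It appends the observation $w$ and continues as $\sigma$ would. If arrival at $x$ has probability zero, any plan may be used.
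3. Run $\mathsf T(\rho,v)$. For every heavy inner $x$, run $\mathsf T(\pi,x)$ and $\mathsf E(\pi,x,\sigma_{x,w},\sigma_{x,w'},z)$ for all $w,w'$ and $z\succ x$.

---

**Algorithm 1** Learning hidden marginals from a root

**Input:** root $v_0$, roll-in $\rho_0$, lag $L$, tolerance $\eta$

1. Initialize the records and an arbitrary model $\hat M$.
2. For each inner $v$ and $z\succ v$, let the plans $\sigma^+_{v,z}$ and $\sigma^-_{v,z}$ maximize and minimize $\hat P^\sigma(z|v)$.
3. Put $\rho_{v_0}=\rho_0$, and $\rho_v=\rho_0\oplus\sigma^+_{v_0,v}$ for $v\succ v_0$.
4. For each inner $v$ and $z\succ v$, run $\mathrm{Audit}(\rho_v,v,\sigma^\pm_{v,z})$ and $\mathsf E(\rho_v,v,\sigma^+_{v,z},\sigma^-_{v,z},z)$. As soon as a test fires, make its update and return to line 2.

**Output:** $\hat M$, once every test in a round is silent

---

**Proposition 3.1** *Algorithm 1 makes $O(N^7\log(2/\eta))$ $\eta$-queries of lag at most $L$. For every local policy $\pi$ at step $h_0$ and every $z\succ v_0$ in the window, its output satisfies*

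$$d^{\rho_0}(v_0)\,\big|P^\pi(z|v_0)-\hat P^\pi(z|v_0)\big|\le\Delta_0:=5184N^5\eta .$$

The emissions of $\hat M$ may still be far from the truth. The proposition guarantees that no policy can turn those errors into an error in a hidden marginal.

### 3.2 Learning in partially observable Markov decision processes

**Checkpoints.** Let $1\le L\le H$ and $m=\lceil H/L\rceil$. The *checkpoints* are the nodes at steps $h_i=1+(i-1)L$, for $i\le m$. For checkpoints $v,v'$ at consecutive checkpoint steps, put $\Pi(v,v')=\max_\pi P^\pi(v'|v)$. Define

$$D((1,u))=\mu(u),\qquad D(v')=\max_vD(v)\Pi(v,v').$$

Models $\hat M_v$, one for each checkpoint, are *$\Delta$-accurate* if

$$D(v)\,\big|P^\pi(z|v)-\hat P_v^\pi(z|v)\big|\le\Delta\tag{2}$$

for every local policy $\pi$ and every $z$ at most $L$ steps after $v$.

**Separating control from prediction.** Define matrices and vectors

$$B_h(w,a)[u,u']=O_h(w|u)T_h(u'|u,a),\qquad R_k(w,a)[u]=O_k(w|u)r_k(u,w,a).$$

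For $\tau=(w_h,a_h)_{h\le k}$ we have $\mathbb E^\pi[Y_k\mathbf 1\{\tau\}]=\pi(\tau)f_k(\tau)$, where $f_k=\mu^\top B_1\cdots B_{k-1}R_k$.

Fix a default action $a_\circ$ and write $B_h^\circ=B_h(w_h,a_\circ)$. The checkpoint steps split $1,\dots,k-1$ into $m_k\le m$ segments. In segment $i$, which runs from $h_i$ to some step $h'$, declare the first $j$ steps *active* and the others *passive*. With $t=h_i+j-1$, put

$$\beta_{i,j}=B_{h_i}\cdots B_{t-1}(B_t-B_t^\circ)\quad(j\ge1),\qquad\beta_{i,0}=\mathrm{Id},\qquad G_{i,j}=B^\circ_{t+1}\cdots B^\circ_{h'}.$$

The sum $\sum_j\beta_{i,j}G_{i,j}$ telescopes to $B_{h_i}\cdots B_{h'}$. Hence

$$f_k=\sum_{\mathbf j}f_{k,\mathbf j},\qquad f_{k,\mathbf j}=\mu^\top\Big(\prod_{i=1}^{m_k}\beta_{i,j_i}G_{i,j_i}\Big)R_k,\tag{3}$$

with at most $(L+1)^m$ terms. Hidden marginals determine the factors $\beta$, and the factors $G$ involve no decisions. Each $\beta$ lies in a space of dimension $S^2$, so at most $S^2$ policies explore all of its directions.

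**Proposition 3.2** *Given $\Delta$-accurate models with $0<\Delta\le1$, one can use $N^{O(m)}\Delta^{-2}\log(2/(\Delta\delta))$ visible reports to find functions $\hat f_k$ such that, with probability at least $1-\delta$,*

$$\max_\pi\sum_{k\le H}\sum_\tau\pi(\tau)\,|\hat f_k(\tau)-f_k(\tau)|\le N^{O(m)}\Delta .$$

---

**Algorithm 2** Learning a POMDP from unlinked reports

**Input:** lag $L$, tolerance $\eta$, confidence $\delta$

1. Process the checkpoints in time order. Those at step 1 have the empty roll-in.
2. For a later checkpoint $v'$, choose a checkpoint $v$ at the preceding checkpoint step and a local policy $\pi$ that maximize $\tilde p_v\hat P_v^\pi(v'|v)$. The roll-in of $v'$ is that of $v$ followed by $\pi$.
3. Once a checkpoint $v$ has its roll-in, query the probability of reaching $v$ and call the answer $\tilde p_v$. Run Algorithm 1 from $v$ to obtain $\hat M_v$.
4. Obtain the $\hat f_k$ from Proposition 3.2 with $\Delta=5H\Delta_0$.

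**Output:** $\hat J(\pi)=\sum_k\sum_\tau\pi(\tau)\hat f_k(\tau)$ and a maximizer $\hat\pi$

---

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $1\le L\le H$, $m=\lceil H/L\rceil$ and $\epsilon,\delta\in(0,1)$. For a tolerance $\eta=\epsilon N^{-O(m)}$, Algorithm 2 uses at most*

$$N^{Cm}\,\epsilon^{-2}\log^2\frac{2}{\epsilon\delta}$$

*unlinked episodes. In every POMDP satisfying Assumption 2.1, with probability at least $1-\delta$,*

$$|\hat J(\pi)-J(\pi)|\le\epsilon\quad\text{for all policies }\pi,$$

*and so $\hat\pi$ is $2\epsilon$-optimal. In particular, the number of episodes is polynomial when $L=\Omega(H)$.*

Hidden reports are used only to answer $N^{O(1)}\log(2/\epsilon)$ queries. They can therefore be replaced by published tables with entrywise error $\eta$. Replacing $Y_H$ by the constant 1 also estimates the law of the whole observation–action sequence in $\ell_1$, under every policy.

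**Lower bound.** The exponent $H/L$ is necessary.

**Theorem 3.2** *Let $L\ge0$ and $n=\lfloor H/(L+3)\rfloor\ge1$. There is a family of POMDPs with $|\mathcal U|=8$, $|\mathcal W|=4$, $|\mathcal A|=2$, common $\mu,T,r$, and optimal value 1, such that every learner using $K$ episodes satisfies*

$$\mathbb E\,J(\hat\pi)\le\tfrac12+(K+1)2^{-n/2}$$

*on some member. This holds even if a hidden report shows the whole window $U_h,\dots,U_{h+L}$.*

The same construction shows why emissions must depend only on the current hidden context. If they may also depend on the previous action, exponentially many episodes are needed even with complete hidden paths. Such a model is covered by Theorem 3.1 once the previous action is included in the reported hidden context.

**Function approximation.** With linked data, Lee et al. (2023) replace $|\mathcal W|$ by the logarithm of the size of a realizable model class. No unlinked learner can do this.

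**Theorem 3.3** *For every $H$ there is a class $\mathcal F$ of POMDPs with $\log_2|\mathcal F|\le6H+1$, $|\mathcal U|=4$, $|\mathcal A|=2$, and optimal value 1, such that every learner using $K$ episodes satisfies $\mathbb E\,J(\hat\pi)\le(3K+2)2^{-H}$ on some member. This holds even if a hidden report shows the complete hidden path.*

Table 1 places these results beside the known ones.

| Information about hidden contexts | Episodes for constant accuracy | Source |
|---|---|---|
| None | $2^{\Omega(H)}$ | Krishnamurthy et al. (2016) |
| Linked to the observations | $N^{O(1)}$ | Lee et al. (2023) |
| Unlinked, one time point | $2^{\Omega(H)}$ | Theorem 3.2 |
| Unlinked, two time points at lag $\le L$ | between $2^{\Omega(H/L)}$ and $N^{O(H/L)}$ | Theorems 3.1, 3.2 |
| Unlinked, any two time points | $N^{O(1)}$ | Theorem 3.1 |

Table 1: Sample complexity of arbitrary finite POMDPs.

## 4 Conclusion

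Separate marginals of the hidden and visible variables suffice for polynomial learning in every finite POMDP. The hidden tables must cover two time points, allow long lags, and be measured under the agent's chosen policies.

Two questions remain. Running Algorithm 2 and then committing to $\hat\pi$ gives regret $\tilde O(N^{O(m)}K^{2/3})$ over $K$ episodes, and we do not know whether order $\sqrt K$ is attainable with a comparable prefactor. It is also open which classes of large observation spaces escape Theorem 3.3.

Appendix A contains the proofs, and Appendix B states two standard tools.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Cai, Y., Liu, X., Oikonomou, A. and Zhang, K. (2024). Provable partially observable reinforcement learning with privileged information. *NeurIPS*.
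- Chen, A., Gentile, C., Kaplan, H. and Koren, T. (2026). Supervised learning with hidden correspondences. arXiv:2612.02241.
- Golowich, N., Moitra, A. and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
- Gong, X. and Zhang, J. (2023). Provably efficient learning in partially observable contextual bandit. arXiv:2308.03572. Revised with W. You as *Efficient transfer learning via causal bounds*.
- Guo, J., Chen, M., Wang, H., Xiong, C., Wang, M. and Bai, Y. (2024). Sample-efficient learning of POMDPs with multiple observations in hindsight. *ICLR*.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
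- Lee, J., Agarwal, A., Dann, C. and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.
- Li, A. and Pearl, J. (2022). Bounds on causal effects and application to high dimensional data. *AAAI*.
- Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Mahajan, G., Kakade, S., Krishnamurthy, A. and Zhang, C. (2023). Learning hidden Markov models using conditional samples. *COLT*.
- Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*.
- Rivest, R. and Schapire, R. (1993). Inference of finite automata using homing sequences. *Information and Computation*.
- Witsenhausen, H. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control*.
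- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.

## A Deferred Proofs

### A.1 A comparison lemma

For two models $M,M'$, write

$$e^T_x=\max_a\mathrm{TV}\big(T_x(\cdot|a),T'_x(\cdot|a)\big),\qquad e^O_x=\mathrm{TV}(O_x,O'_x).$$

The next lemma is used twice, with the true and estimated models in opposite roles.

**Lemma A.1** *Fix an inner node $v$, a plan $\sigma$ at its step, $p\in[0,1]$, $\alpha>0$, and numbers $c(x)\ge pP'^\sigma(x|v)$ for $x\succ v$. Call $x$ heavy if $c(x)\ge4N\alpha$. Define the stopped run and the replay plans as in Section 3.1, using the model $M$. Suppose that $pe^T_v\le\alpha$ and that, for every heavy inner $x$, all $w,w'$ and all $z\succ x$,*

$$c(x)\,e^T_x\le\alpha,\qquad c(x)\,e^O_x\,\big|P'^{\sigma_{x,w}}(z|x)-P'^{\sigma_{x,w'}}(z|x)\big|\le\alpha .$$

*Then $p\,|P^\sigma(z|v)-P'^\sigma(z|v)|\le8N^2\alpha$ for all $z\succ v$.*

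*Proof.* Let $\zeta=4N\alpha$, and let $\bar d(x)$ be $p$ times the probability that the stopped run arrives at $x$. We show by induction on the step of $z$ that

$$\bar d(z)\le c(z)+\zeta.\tag{4}$$

Let $v$ and $z$ lie at steps $h$ and $t$. For $h<j\le t$, define a hybrid run of $\sigma$ from $v$. It uses $M$ up to and including the draw of the hidden context at step $j$ or at the stopping step, whichever comes first. It uses $M'$ for all later draws. Let $X_j$ be $p$ times its probability of visiting $z$. Then

$$|X_{h+1}-pP'^\sigma(z|v)|\le pe^T_v\le\alpha .$$

Hybrids $j$ and $j+1$ differ only on runs that arrive, unstopped, at a heavy node $x$ of step $j$. Given this arrival, the history is independent of the subsequent draws of the environment. Changing the emission at $x$ from $O'_x$ to $O_x$ therefore changes $X_j$ by

$$\bar d(x)\sum_w\big(O_x(w)-O'_x(w)\big)P'^{\sigma_{x,w}}(z|x).$$

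In absolute value, the sum is at most $e^O_x$ times the range of its last factor over $w$. Changing the transition next alters the result by at most $\bar d(x)e^T_x$. By induction $\bar d(x)\le2c(x)$ for heavy $x$, so the two changes total at most $4\alpha$. There are at most $N-1$ such nodes, and thus

$$|X_t-pP'^\sigma(z|v)|\le\zeta .$$

Since $X_t\ge\bar d(z)$, this proves (4).

By (4), every node that is not heavy has $\bar d(x)\le2\zeta$. Hybrid $t$ agrees with $M$ through $U_t$ unless the run stops earlier, so $|X_t-pP^\sigma(z|v)|\le2(N-1)\zeta$. The total difference is at most $2N\zeta=8N^2\alpha$. $\square$

### A.2 Proof of Proposition 3.1

*Proof.* Here $e^T$ and $e^O$ compare $\hat M$ with the true model. The *error* of a test at $v$ is $e^T_v$ or $e^O_v$, according to its type.

**Step 1: tests.** When a test fires, the true $q$ is a feasible choice, because $|y(i)-\tilde sq(i)|\le4\eta$. Hence $|\tilde s|\,|\hat q(i)-q(i)|\le8\eta$ for every $i$. It follows that each record times its error is always at most $4N\eta$, which also holds initially.

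Records are at least $\eta$, so a silent test has $|s|$ at most four times its record. A silent test therefore satisfies

$$|s|\cdot(\text{its error})\le16N\eta.\tag{5}$$

Records never exceed 2, and each firing doubles one of them. There are thus at most $2N\log_2(2/\eta)$ firings. A round has $O(N^2)$ audits with $O(N^4)$ queries each, which gives the query bound. All queried nodes lie in the window.

**Step 2: audits.** Consider the last round, in which every test is silent, and any audit in it. Apply Lemma A.1 with $M=\hat M$, with $M'$ the true model, and with $p=d^\rho(v)$ and $\alpha=\xi$. We have

$$pP^\sigma(x|v)\le d^\pi(x)\le c(x)\le d^\pi(x)+2\eta .$$

The other hypotheses follow from (5), since $16N\eta+2\eta\le\xi$. With $\gamma=8N^2\xi$, the lemma gives

$$d^\rho(v)\,|P^\sigma(z|v)-\hat P^\sigma(z|v)|\le\gamma\qquad\text{for all }z\succ v.\tag{6}$$

**Step 3: all plans.** Now put $p=d^{\rho_0}(v_0)$ and $c(v_0)=p$. For $v\succ v_0$ put $c(v)=p\max_\sigma\hat P^\sigma(v|v_0)$, with the maximum over plans. Applying (6) to the audits at the root gives

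$$c(v)\le pP^{\sigma^+_{v_0,v}}(v|v_0)+\gamma\le d^{\rho_v}(v)+\gamma .$$

The bound $c(v)\le d^{\rho_v}(v)+\gamma$ holds trivially at $v_0$. By (5), $c(v)e^T_v\le\xi+\gamma\le4\gamma$ for every inner $v$.

Let $\hat g_{v,z}\in[0,1]$ be the range of $\hat P^\sigma(z|v)$ over all plans, and let $s$ be the strength of the emission test in line 4. Applying (6) to both $\sigma^\pm_{v,z}$ gives $d^{\rho_v}(v)\hat g_{v,z}\le|s|+2\gamma$. With (5), this yields

$$c(v)\,e^O_v\,\hat g_{v,z}\le\xi+3\gamma\le4\gamma.\tag{7}$$

Apply Lemma A.1 again at the root, now with $M$ the true model, $M'=\hat M$ and $\alpha=4\gamma$. Its replay plans are unknown to the agent, but (7) covers every pair of plans. Thus every plan $\sigma$ satisfies

$$p\,|P^\sigma(z|v_0)-\hat P^\sigma(z|v_0)|\le32N^2\gamma .$$

**Step 4: local policies.** A local policy selects a plan according to $W_{h_0}$. Replacing $O_{v_0}$ by $\hat O_{v_0}$ adds at most $p\,e^O_{v_0}\hat g_{v_0,z}\le4\gamma$, by (7). The total is at most $36N^2\gamma=5184N^5\eta$. $\square$

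### A.3 Proof of Proposition 3.2

*Proof.* Write $\|g\|_\pi=\sum_\tau\pi(\tau)|g(\tau)|$. For a matrix-valued function $X$ of the observations and actions in a block of steps, define

$$\langle X\rangle[u,u']=\max_\pi\|X[u,u']\|_\pi,$$

with the maximum over local policies for that block. For consecutive blocks, $\langle XX'\rangle\le\langle X\rangle\langle X'\rangle$ entrywise. This holds because fixing the first block's history leaves a local policy for the second.

Fix $k$ and $\mathbf j$ in (3), and abbreviate $f=f_{k,\mathbf j}$, $\beta_i=\beta_{i,j_i}$ and $G_i=G_{i,j_i}$. Define $\hat\beta_i$ by computing row $u$ of $\beta_i$ in the model $\hat M_{(h_i,u)}$.

**Step 1: hidden marginals determine $\beta_i$.** For $v=(h_i,u)$ we claim that

$$D(v)\,\langle\beta_i-\hat\beta_i\rangle[u,x]\le2\Delta\qquad\text{for all }x\in\mathcal U.\tag{8}$$

This is trivial if $j_i=0$. Otherwise let $t$ be the last active step, put $z=(t+1,x)$, and fix a local policy $\pi$. For a set $E$ of histories of the active block, let $\pi^E$ follow $\pi$ with one change. At step $t$ it executes the intended action if the history including that action lies in $E$, and executes $a_\circ$ otherwise. Then

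$$P^{\pi^E}(z|v)-P^{\pi^{E^c}}(z|v)=\sum_\tau\pi(\tau)\,(\mathbf 1_E-\mathbf 1_{E^c})(\tau)\,\beta_i(\tau)[u,x].$$

The same identity holds in $\hat M_v$. Subtract the two identities, take $E=\{\beta_i[u,x]>\hat\beta_i[u,x]\}$, and apply (2) twice. This proves (8).

**Step 2: candidates.** Choose a finite set $\mathcal N$ of POMDPs that approximates every POMDP within $\Delta$, in $\ell_1$ for each distribution and entrywise for $r$. A grid gives $\log|\mathcal N|=O(N^2\log(N/\Delta))$. For $M\in\mathcal N$, define the candidate

$$f^M=(\mu^M)^\top\Big(\prod_i\hat\beta_iG_i^M\Big)R_k^M .$$

Let $M^*\in\mathcal N$ approximate the truth, and put $X_i=\beta_iG_i$ and $\hat X_i=\hat\beta_iG_i^{M^*}$.

Each entry of $X_i$, $\hat X_i$ or $\hat\beta_i$ is a joint probability of observations and an end state under given actions, or a difference of two such probabilities. Their brackets are therefore at most 2. Moreover, $\langle X_i\rangle\le2\Pi$ on a segment that ends at a checkpoint. We also have

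$$\langle G_i\rangle\le1,\qquad\langle R_k^{M^*}\rangle\le1,\qquad\langle R_k-R_k^{M^*}\rangle\le2\Delta,\qquad\langle G_i-G_i^{M^*}\rangle\le2H\Delta,$$

where the last bound follows by replacing one kernel at a time. Together with (8), these bounds give

$$D((h_i,u))\,\langle X_i-\hat X_i\rangle[u,u']\le2S\Delta+4SH\Delta\le6SH\Delta .$$

Telescope $f-f^{M^*}$ into $m_k+2$ products. Each has one difference, with true factors to its left and estimated factors to its right. Expand each product over the at most $S^{m+1}$ sequences of boundary states. When the difference is $X_i-\hat X_i$, the factors to its left contribute at most $2^{i-1}D((h_i,u))$, by the definition of $D$. Hence

$$\max_\pi\|f-f^{M^*}\|_\pi\le b:=6SH(m+2)2^mS^{m+1}\Delta.\tag{9}$$

**Step 3: one exploration policy.** For each segment with $j_i\ge1$, consider the finite set of matrices $\sum_\tau\pi(\tau)\varsigma(\tau)\hat\beta_i(\tau)$, where $\pi$ is deterministic and $\varsigma$ takes values $\pm1$. Take a barycentric spanner $V_1,\dots,V_d$ of this set, with $d\le S^2$ (Fact B.1). Let $\pi_i$ be the uniform mixture of the associated policies.

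For any linear functional $\ell$, the choice $\varsigma=\operatorname{sign}\ell(\hat\beta_i)$ gives

$$\|\ell(\hat\beta_i)\|_\pi\le\sum_{l\le d}|\ell(V_l)|\le S^2\|\ell(\hat\beta_i)\|_{\pi_i}.\tag{10}$$

The inequality extends to randomized $\pi$ by averaging.

Let $\pi^{\rm ex}$ use the $\pi_i$ independently on the active blocks, $a_\circ$ on passive steps, and a uniform action at step $k$. We claim that every difference $g$ of two candidates satisfies

$$\|g\|_\pi\le|\mathcal A|S^{2m}\|g\|_{\pi^{\rm ex}}\qquad\text{for all }\pi.\tag{11}$$

To see this, replace $\pi$ by $\pi^{\rm ex}$ one block at a time, working backward. Step $k$ costs a factor $|\mathcal A|$. At each subsequent replacement, the rules already installed ignore the current block.

A passive block costs nothing, because $g$ does not depend on its actions. On an active block, fix the earlier history. The remaining sum has the form $\sum_\omega c_\omega\|\ell_\omega(\hat\beta_i)\|_\pi$, where $\omega$ ranges over the later variables, $c_\omega\ge0$, and $\ell_\omega$ is linear. By (10), the replacement costs at most $S^2$. This proves (11).

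**Step 4: sampling.** Run $\pi^{\rm ex}$ with the following change. At the last step of each nonempty active block, toss a fair coin. On tails, execute $a_\circ$ but record the intended action. All random choices can be made before the episode, so the recorded sequence can be computed from the visible report.

With $m'$ coins, put $Z=2^{m'}(-1)^{\#\text{tails}}Y_k$. Expanding the differences $B_t-B_t^\circ$ shows that

$$\mathbb E\big[Z\,\mathbf 1\{\text{the recorded sequence is }\tau\}\big]=\pi^{\rm ex}(\tau)f(\tau).$$

For a set $E$, write $f(E)=\sum_{\tau\in E}\pi^{\rm ex}(\tau)f(\tau)$, and use the same notation for candidates. Let $\mathcal E$ consist of the sets $\{f^M>f^{M'}\}$ for $M,M'\in\mathcal N$. By Hoeffding's inequality, $O(4^mb^{-2}\log(|\mathcal N|/\delta'))$ episodes give estimates $\tilde f(E)$ within $b$ of $f(E)$ for all $E\in\mathcal E$, with probability $1-\delta'$.

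Let $\hat f_{k,\mathbf j}$ be the candidate minimizing $\max_{E\in\mathcal E}|f^M(E)-\tilde f(E)|$. By (9), the minimum is at most $2b$, so this candidate and $f^{M^*}$ differ by at most $4b$ on every set in $\mathcal E$. The two sets on which their difference is positive or negative both belong to $\mathcal E$. Hence $\|\hat f_{k,\mathbf j}-f^{M^*}\|_{\pi^{\rm ex}}\le8b$, and (9) and (11) give

$$\max_\pi\|\hat f_{k,\mathbf j}-f\|_\pi\le(8|\mathcal A|S^{2m}+1)\,b .$$

There are at most $H(L+1)^m$ pairs $(k,\mathbf j)$. Take $\delta'=\delta/(H(L+1)^m)$, put $\hat f_k=\sum_{\mathbf j}\hat f_{k,\mathbf j}$, and sum the errors and sample sizes. $\square$

### A.4 Proof of Theorem 3.1

*Proof.* Suppose that all queries are answered within $\eta$. Let $p_v$ be the true probability that the roll-in of checkpoint $v$ reaches $v$. By Proposition 3.1, every score $\tilde p_v\hat P^\pi_v(v'|v)$ is within $\Delta_0+\eta\le2\Delta_0$ of $p_vP^\pi(v'|v)$. The roll-in chosen for $v'$ therefore satisfies

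$$p_{v'}\ge\max_vp_v\Pi(v,v')-4\Delta_0 .$$

Since $p_v=D(v)$ at step 1, induction gives $p_v\ge D(v)-4H\Delta_0$ at every checkpoint. Applying Proposition 3.1 once more shows that (2) holds with $\Delta=5H\Delta_0=N^{O(1)}\eta$.

Choose $\eta=\epsilon N^{-O(m)}$ so that $\Delta\le1$ and the error in Proposition 3.2 is at most $\epsilon$. That error bounds $|\hat J(\pi)-J(\pi)|$ for every $\pi$. We run that procedure with failure probability $\delta/2$.

There are at most $N$ checkpoints, so the number of queries is $Q=O(N^8\log(2/\eta))$. Answer each from $O(\eta^{-2}\log(Q/\delta))$ fresh hidden reports. All answers are then accurate with probability $1-\delta/2$. Adding the hidden and visible episodes gives the stated bound. $\square$

### A.5 Proof of Theorem 3.2

*Proof.* Assume $H=n(L+3)$, since otherwise we can prepend constant steps. Hidden contexts are triples of bits, addition is modulo 2, and $\mathrm{sw}^a$ swaps a pair when $a=1$. The unknown parameters $\theta,\vartheta\in\{0,1\}^n$ are drawn independently and uniformly.

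At each step $i\le n$, draw fresh fair bits $x_i,y_i$. The hidden context is $(x_1+\dots+x_i,\,x_i,\,y_i)$, and $W_i=\mathrm{sw}^{\theta_i}(x_i,y_i)$.

Then $n$ blocks follow. If the first coordinate is $p$ on entering block $j$, that block consists of:

1. $L$ idle steps with hidden context $(p,0,0)$ and a constant observation;
2. a choice step with hidden context $(p,x,y)$, where $x,y$ are fresh fair bits, and a constant observation, at which the agent takes an action $a_j$;
3. a sensing step with hidden context $(p+x,\mathrm{sw}^{a_j}(x,y))$, whose observation $b_j$ is entry $\vartheta_j\in\{0,1\}$ of the last pair.

Thus $b_j=x$ if $a_j=\vartheta_j$, and $b_j=y$ otherwise. The only reward is $Y_H=\mathbf 1\{A_H=\text{the first coordinate of }U_H\}$. A policy that knows $(\theta,\vartheta)$ earns 1.

Let the reference model have the same dynamics and reward, with every nonconstant observed bit replaced by an independent fair bit. Under any policy, observations and actions have the same joint law in all of these models.

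*Visible reports.* Unless $a_j=\vartheta_j$ for all $j$, the final parity is uniform given the observations and actions, as it is in the reference model. The exceptional event has average probability $2^{-n}$. So a visible report is at average total variation distance at most $2^{-n}$ from its reference law, and any fixed policy has average value at most $\frac12+2^{-n}$.

*Hidden reports.* Outside sensing steps, hidden contexts are functions of the fresh bits alone. A window without a sensing step therefore has the same law in every model.

A window containing the sensing step of block $j$ is a function of that block's $(p,a_j,x,y)$, and $(x,y)$ is uniform and independent of $(p,a_j)$. In the reference model, $p$ is uniform and independent of $a_j$. The distance is thus at most

$$\tfrac12\sum_{a\in\{0,1\}}\big|\mathbb E[(-1)^p\mathbf 1\{a_j=a\}]\big| .$$

Given the visible history through $a_j$, the mean of $(-1)^p$ is

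$$\chi_\theta(W_{1:n})\prod_{i<j}\mathbf 1\{a_i=\vartheta_i\}(-1)^{b_i},\qquad\text{where }\chi_\theta(W_{1:n})=(-1)^{\sum_iW_{i,\theta_i}} .$$

Each expectation therefore equals $\mathbb E[\chi_\theta\,g(W_{1:n})]$ for a function $|g|\le1$ that does not depend on $\theta$. The $2^n$ characters $\chi_\theta$ are orthonormal. By Bessel's inequality and Cauchy–Schwarz, the average distance is at most $2^{-n/2}$.

Fact B.2 now bounds the learner's average value by $\frac12+2^{-n}+K2^{-n/2}$. $\square$

For the remark after Theorem 3.2, take $L=0$ and apply $\mathrm{sw}^{a_j}$ inside the emission instead of the transition. The entire hidden path then has a fixed law, while the bound for visible reports is unchanged.

### A.6 Proof of Theorem 3.3

*Proof.* Let $d=6H+1$ and $\mathcal W=\mathbb F_2^d$, and draw $\theta$ uniformly from $\mathbb F_2^d\setminus\{0\}$. The hidden context at step $h$ consists of a fresh fair bit $x_h$ and a flag recording whether $A_i=x_i$ for all $i<h$. The observation is uniform on $\{w:\langle\theta,w\rangle=x_h\}$. The only reward is $Y_H=\mathbf 1\{A_{1:H}=x_{1:H}\}$, and a policy that knows $\theta$ earns 1. In the reference model, observations are uniform and independent of the bits $x_h$.

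In every model $W_{1:H}$ is uniform. For a fixed policy,

$$\mathbb P_\theta(x_{1:H},a_{1:H})=2^{-H}\sum_{I\subseteq[H]}(-1)^{\sum_{h\in I}x_h}\;\mathbb E_W\Big[\pi(W,a)\,(-1)^{\sum_{h\in I}\langle\theta,W_h\rangle}\Big].$$

The term $I=\emptyset$ is the reference probability. For each nonempty $I$, different values of $\theta$ give distinct characters. The expectation therefore has average absolute value at most $(2^d-1)^{-1/2}\le2^{-3H}$. Summing over the $4^H$ pairs $(x,a)$ bounds the average total variation distance between their laws by $2^{-H}$.

The hidden path and the reward are functions of $(x,a)$. Hidden reports are thus at average distance at most $2^{-H}$. Every policy has value $2^{-H}$ in the reference model, so its average value is at most $2\cdot2^{-H}$. Visible reports can be coupled to agree unless one of them has reward 1, so their average distance is at most $3\cdot2^{-H}$. Fact B.2 completes the proof. $\square$

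## B Related Materials

**Fact B.1 (Awerbuch and Kleinberg, 2008)** *Every nonempty finite set $\mathcal V\subset\mathbb R^d$ has a subset of at most $d$ elements such that each element of $\mathcal V$ is a linear combination of them with coefficients in $[-1,1]$.*

**Fact B.2** *Consider a prior on models $\theta$ with values $J_\theta\in[0,1]$, and a reference model. Suppose that for every fixed request, the prior mean of the total variation distance between the report laws in model $\theta$ and in the reference model is at most $\kappa$. Suppose also that $\mathbb E_\theta J_\theta(\pi)\le J_0$ for every fixed $\pi$. Then every learner using $K$ episodes has prior mean value at most $J_0+K\kappa$.*

*Proof.* Couple the learner's runs in the two models, using a maximal coupling for each report until they first differ. The requests in the reference run do not depend on $\theta$, so the runs differ with average probability at most $K\kappa$. The output of the reference run is independent of $\theta$ and has average value at most $J_0$. $\square$
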